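# Tomographic Consistency Removes the Exponential Instability of Single-Distance Phase Contrast Tomography for Almost Every Specimen

Claude

*Autonomous unpublished manuscript*

## Abstract

Near-field phase contrast tomography recovers the complex refractive index of a specimen from X-ray holograms taken under varying incident angles. One detector distance suffices for uniqueness, but the known stability constants grow exponentially with the Fresnel number $f$. Numerical experiments suggest that solving the phase problem and the Radon inversion simultaneously is more stable than solving them in turn.

This work proves that the difference is one between polynomial and exponential growth. If any specimen with continuous projections is perturbed by an arbitrarily weak random texture in an arbitrarily small ball, then almost surely the full nonlinear simultaneous problem satisfies a global Lipschitz estimate with constant $Cf^{\kappa}$. Refraction and absorption are independent unknowns, phase wrapping is allowed, and any wedge of angles suffices. By contrast, the constant is exponential for every single view of a specimen inside the object domain, and also for the simultaneous problem in the weak object limit. We determine the growth of $\kappa$ with the smoothness of the texture up to a constant factor, and deduce local convergence of a Gauss–Newton method.

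## 1 Introduction

Light-element specimens shift the phase of hard X-rays far more than they absorb them. Free-space propagation turns these shifts into measurable fringes, and rotating the specimen gives access to its refractive index $1-\delta+i\beta$ in three dimensions. Since only intensities are recorded, the reconstruction involves both a phase problem and a Radon inversion.

Maretzke [1, 2] proved that holograms at a single distance determine $\delta$ and $\beta$ for compact specimens without phase wrapping, and asked for stability estimates [1, Chapter 6]. Maretzke and Hohage [3] obtained these for the linearized problem; see [4] for finite detectors. Their constant is algebraic in the Fresnel number if $\beta$ is proportional to $\delta$ or if two distances are used. For general objects at one distance it is exponential, which is the main theoretical objection to that setting.

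The central idea of [1] is to invert the tomographic forward operator as a whole, so that the Helgason–Ludwig conditions assist the phase retrieval. The gain was observed numerically in [1, §5.2.4] and earlier by Ruhlandt et al. [5]. Linear theory does not capture it: for weak objects, projection and propagation commute [6], which reproduces the same problem in three dimensions. The recent nonlinear analysis in [7] verifies convergence conditions for data that include the phase. To our knowledge, no estimate reflecting the gain has been proved.

We show that, for almost every specimen $N$,
$$\|\mathcal RN'-\mathcal RN\|\le Cf^{\kappa}\,\|F_f(N')-F_f(N)\|$$
holds for all $f\ge1$ and all $N'$ in an infinite-dimensional a priori class. Here $\mathcal R$ is the Radon transform and $F_f$ the forward operator. The proof rests on three observations:

1. Exit waves with nearly equal holograms differ by a nearly band-limited function.
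2. By consistency, these differences are governed in all views by polynomially many common parameters.
3. Through the nonlinearity of the transmission function, fine texture acts as a faint point reference that fluctuates independently from view to view. There are more views than parameters to compensate for it.

The first step combines the band-limitation of the quadratic term, familiar from off-axis holography [8], with a variant of the twin-image elimination in [3]. Our use of "almost every" follows prevalence [9] and smoothed analysis [10]. Weighing parameters against independent random conditions is the method of embedding theory [11]. It was recently applied to finite-dimensional unknowns and random inputs, without bounds on the constants, in [12]. The wave packets of §3.4 are approximate ghosts in the sense of [13].

Section 2 sets up the model, Section 3 contains the stability analysis and Section 4 treats the Gauss–Newton method. Appendix A states the standard tools and Appendix B contains one supplementary proof.

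## 2 Physical Model

### 2.1 The Forward Operator

Lengths are measured in units of the radius $b$ of the object domain, which becomes the closed unit ball $B\subset\mathbb R^3$. Its shadow is the closed unit disc $\Omega$, with coordinates $X=(x,y)$. For wavenumber $k$ and detector distance $z_0$, the Fresnel number is $f=kb^2/z_0$, and the specimen is $N=kb(\delta-i\beta)\in L^\infty(B)$. For $\theta\in\mathbb T=\mathbb R/2\pi\mathbb Z$, its projection is
$$\mathcal R_\theta N(x,y)=\int_{\mathbb R}N(x\,n_\theta+y\,e_y+t\,n_\theta^\perp)\,dt,$$
where $n_\theta=(\cos\theta,0,\sin\theta)$ and $n_\theta^\perp=(\sin\theta,0,-\cos\theta)$.

The measured angles form a set $\Theta$, which is either $\mathbb T$ or a closed arc of positive length. We write $\|\cdot\|$ for the norm of $L^2(\mathbb R^2)$ and $\|\cdot\|_\Theta$ for that of $L^2(\Theta\times\mathbb R^2)$.

The Fresnel propagator $D=D_f$ is the unitary Fourier multiplier $e^{-i|\xi|^2/(2f)}$, extended by $D1=1$. Its kernel is $k_f(X)=\frac f{2\pi i}e^{if|X|^2/2}$, so that
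$$\|Dh\|_\infty\le f\|h\|\qquad\text{for }h\in L^2(\Omega).\tag{2.1}$$
The hologram of a projection $p$ and the forward operator of [1] are
$$I_f(p)=|De^{-ip}|^2,\qquad F_f(N)(\theta,\cdot)=I_f(\mathcal R_\theta N).$$
With $O=e^{-ip}$ and $u=e^{-ip'}-O$, we have
$$I_f(p')-I_f(p)=2\Re(\overline{DO}\,Du)+|Du|^2.\tag{2.2}$$
The derivative is $I_f'[p]q=2\Re\big(\overline{DO}\,D(-iOq)\big)$. By (2.1), its norm on $L^2$ is $\mathcal O(f)$.

### 2.2 Consistency and Texture

Let $C_0$ be the space of continuous complex functions on $\mathbb R^2$ that vanish outside $\Omega$, with the maximum norm.

**Definition 2.1 (Consistent Sinograms).** A continuous map $p:\mathbb T\to C_0$ is *consistent* if, for every polynomial $P$, the function $\theta\mapsto\int p_\theta P\,dX$ is a trigonometric polynomial of degree at most $\deg P$. For compact $\mathcal K\subset C_0$, let $\mathcal S(\mathcal K)$ be the set of consistent sinograms with values in $\mathcal K$.

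By Fubini's theorem, $\mathcal RN$ is consistent whenever it is continuous. This covers continuous specimens and the ellipsoid phantoms of [1]. Adding a $\theta$-independent term $p_{\rm ill}\in C_0$, which describes a distorted illumination $e^{-ip_{\rm ill}}$, preserves consistency. Compactness of $\mathcal K$ only asks for some bound and some modulus of continuity, so phase shifts may exceed $2\pi$.

**Definition 2.2 (Textures).** Let $r>3/2$. An *$r$-texture* is a centred Gaussian random element $W$ of the space of continuous real functions on $\mathbb R^3$ vanishing outside $B$, with the following property. For some open ball $U\subset B$, its Cameron–Martin space $\mathcal H$ contains $C_c^\infty(U)$, and $\|G\|_{\mathcal H}\le C\|G\|_{H^r}$ for these $G$.

The standard example is a Matérn field with spectral density $(1+|\xi|^2)^{-r}$, multiplied by a smooth cutoff and by any positive amplitude. Its realizations are of class $C^s$ for $s<r-3/2$.

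**Problem 2.3 (Stability of Phase Contrast Tomography).** Given a sinogram $p$, determine the growth in $f$ of the best constant $L$ in
$$\|p'-p\|_\Theta\le L\,\|I_f(p')-I_f(p)\|_\Theta\qquad\text{for all }p'\in\mathcal S(\mathcal K).$$

## 3 Analysis of the Problem

### 3.1 Ill-Conditioning

We begin with the obstructions. They are stated for derivatives, and therefore also limit estimates that are only required to hold for small smooth perturbations.

**Theorem 3.1 (Lower Bounds).** In each case below there are $c,C>0$ such that, for all large $f$, the inequality holds for some nonzero $q\in C_c^\infty(\operatorname{int}\Omega)$, respectively $g\in C_c^\infty(\operatorname{int}B)$.

(a) If $p\in C_0$ has support in $\operatorname{int}\Omega$, then $\|I_f'[p]q\|\le e^{-cf}\|q\|$.

(b) If $N$ has a continuous sinogram, has support in $\operatorname{int}B$ and is symmetric about the rotation axis, then $\|F_f'[N]g\|_\Theta\le e^{-cf}\|\mathcal Rg\|_\Theta$. This includes the weak object limit $N=0$.

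(c) If $N\in C^s(\mathbb R^3)$ is supported in $B$ and $s\ge2$ is an integer, then $\|F_f'[N]g\|_{\mathbb T}\le Cf^{1/2-s}\|\mathcal Rg\|_{\mathbb T}$.

**Proof:** (a) For real $\gamma$, the wave
$$u=iD^{-1}(\gamma\,DO)\tag{3.1}$$
satisfies $\Re(\overline{DO}\,Du)=0$. Let $\gamma$ be the indicator function of $\{|X|\le\frac12\}$ convolved with $\frac f{2\pi}e^{-f|X|^2/2}$. As $f\to\infty$, the norm $\|u\|=\|\gamma DO\|$ tends to $\|O\|_{L^2(|X|\le1/2)}>0$.

We claim that $u$ is exponentially small in $L^2(\Omega^c)$. Write $O=1+h$, with $h$ supported in $|X|\le1-\mu$ for some $\mu>0$. The term $D^{-1}\gamma$ is the same indicator function convolved with a kernel of modulus at most $fe^{-f|X|^2/4}$, so it satisfies the claim. For the other term, use
$$D^{-1}(e^{i\xi\cdot X}Dh)=e^{i\xi\cdot X+i|\xi|^2/(2f)}\,h(X+\xi/f).\tag{3.2}$$
Only the frequencies $|\xi|\ge\mu f$ of $\gamma$ contribute outside $\Omega$, and $|\hat\gamma(\xi)|\le Ce^{-|\xi|^2/(2f)}$. This proves the claim.

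For $q=iu1_\Omega/O$ we thus have $\|q\|\ge c$, while $I_f'[p]q=-2\Re(\overline{DO}\,D(u1_{\Omega^c}))$ is exponentially small. Approximating $q$ in $L^2$ by test functions gives (a).

(b) All projections of $N$ agree and are even in $x$. The test function from (a) can therefore be chosen even in $x$, say $q=Q(x^2,y)$ with $Q$ smooth. Set
$$g(x,y,z)=-\frac1\pi\int_{\mathbb R}\partial_1Q(x^2+z^2+t^2,y)\,dt.$$
Then $g\in C_c^\infty(\operatorname{int}B)$, and polar coordinates show that $\mathcal R_\theta g=q$ for all $\theta$.

Part (c) is proved in Appendix B. ∎

### 3.2 Stability Result

By (a) and (b), neither nonlinearity nor consistency removes the exponential growth on its own. Their combination does.

**Theorem 3.2 (Polynomial Stability of Simultaneous Reconstruction).** Let $p^0$ be any consistent sinogram, $W$ an $r$-texture, $p=p^0+\mathcal RW$ and $\mathcal K\subset C_0$ compact. Set $\kappa=6r+2$ if $\Theta=\mathbb T$, and $\kappa=8r+3$ if $\Theta$ is an arc. Then almost surely there is $C<\infty$ such that
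$$\|p'-p\|_\Theta\le Cf^\kappa\,\|I_f(p')-I_f(p)\|_\Theta\qquad\text{for all }f\ge1,\ p'\in\mathcal S(\mathcal K).\tag{3.3}$$

By a countable union, this holds almost surely for all Hölder balls $\mathcal K$ at once. For $\Theta=\mathbb T$, $p^0=0$ and a Matérn texture with $r>7/2$, Theorem 3.1(c) shows that no exponent below $r-3$ is possible.

**Corollary 3.3 (Recovery of Refraction and Absorption).** Let $\Theta=\mathbb T$ and $N=N^0+W$, where $N^0$ has a continuous sinogram. Almost surely there is $C$ such that
$$\|N'-N\|_{H^{-1/2}(\mathbb R^3)}\le Cf^{6r+2}\|F_f(N')-F_f(N)\|_{\mathbb T}$$
for all $f\ge1$ and all $N'$ with $\mathcal RN'\in\mathcal S(\mathcal K)$. If the illumination is also unknown, so that $p=\mathcal RN+p_{\rm ill}$ and $p'=\mathcal RN'+p'_{\rm ill}\in\mathcal S(\mathcal K)$, the corresponding estimate holds for $N'-N$ minus its average over rotations about the axis.

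**Proof:** The Fourier slice theorem gives
$$\|\mathcal Rg\|_{\mathbb T}^2=c\int|\hat g|^2\,|(\xi_x,\xi_z)|^{-1}d\xi\ge c\|g\|^2_{H^{-1/2}},$$
which proves the first claim. Subtracting the mean over $\theta$ is an orthogonal projection. It removes the illumination terms and commutes with $\mathcal R$, which proves the second. ∎

The rotational average itself cannot be distinguished from an illumination term.

The rest of this section proves Theorem 3.2. Let $d=3$ if $\Theta=\mathbb T$ and $d=4$ otherwise. For $\eta=1/(50r)$ and a large parameter $\Lambda$, set
$$\ell=\Lambda^{-1-\eta},\quad n=\lceil\Lambda^{1+2\eta}\rceil,\quad K=\lceil\Lambda^{d+9\eta}\rceil,\quad\omega=\Lambda^{d+10\eta},\quad\varepsilon=\omega^{-2r}\Lambda^{-\eta}.\tag{3.4}$$
Then $\varepsilon\le\Lambda^{-9}$ and $K^{1/2}/\varepsilon\le2\Lambda^\kappa$.

We always assume $1\le f\le\Lambda$. Constants $c,C$ and the threshold for $\Lambda$ depend only on $\mathcal K$, $\Theta$ and the data of Definition 2.2. The symbols $o(1)$ and $\mathcal O(\Lambda^{-\infty})$ refer to $\Lambda\to\infty$ and are uniform in all other variables.

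### 3.3 Preliminaries: Estimates for a Single View

Let $\Pi$ be the orthogonal projection of $L^2(\Omega)$ onto the polynomials of degree at most $n$. Let $S$ be the Fourier multiplier $\chi(\xi/\Lambda)$, where $0\le\chi\le1$ is smooth, equals $1$ for $|\xi|\le2$ and vanishes for $|\xi|\ge3$. Set $H=1-S$. Then
$$\|Sv\|_\infty+\|\nabla Sv\|\le C\Lambda\|v\|.\tag{3.5}$$
The identity $XD=D(X-i\nabla/f)$ and the rapid decay of the kernel of $S$ also give
$$\|(1+|X|)^kDSv\|\le C(\Lambda/f)^k\|v\|\qquad\text{for }v\in L^2(\Omega),\ k=1,2.\tag{3.6}$$

**Lemma 3.4 (Stability of High Frequencies).** Let $p,p'\in C_0$, $u=e^{-ip'}-e^{-ip}$ and $E=I_f(p')-I_f(p)$. Then
$$\|Hu\|\le\|E\|+\mathcal O(\Lambda^{-\infty})\|u\|.$$

**Proof:** For $h\in L^2(\Omega)$, the function $|Dh(X)|$ is $f$ times the modulus of the Fourier transform of $e^{if|\cdot|^2/2}h$ at $fX$. Hence $|Dh|^2$ has spectrum in $|\xi|\le2f$ and is annihilated by $H$. Since $|1+Dh|^2=1+Dh+D^{-1}\bar h+|Dh|^2$, it follows that
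$$Hu=D^{-1}HE-HD^{-2}\bar u.$$
The kernel of $HD^{-2}$ is the oscillatory integral
$$\Big(\frac\Lambda{2\pi}\Big)^2\int(1-\chi(\zeta))\exp\Big(\frac{i\Lambda^2}f\Big(|\zeta|^2+\frac f\Lambda\,\zeta\cdot X\Big)\Big)d\zeta .$$
For $|X|\le3$ and $|\zeta|\ge2$, the gradient of the inner bracket has length at least $|\zeta|/2$. As $\Lambda^2/f\ge\Lambda$, integration by parts shows that the kernel is $\mathcal O(\Lambda^{-\infty})$ for $|X|\le3$. This bounds $Hu$ on $|X|\le2$. On $|X|>2$ we have $Hu=-Su$, whose norm there is $\mathcal O(\Lambda^{-\infty})\|u\|$. ∎

**Lemma 3.5 (Phase Unwrapping).** For $q\in\mathcal K-\mathcal K+\mathcal K-\mathcal K$, we have $c\|q\|\le\|e^{-iq}-1\|\le C\|q\|$. Moreover, there is $c_0>0$ such that $\|\Pi q\|\le c_0$ implies $\|q\|_\infty\le1$.

**Proof:** The upper bound holds pointwise, and so does the lower bound if $\|q\|_\infty\le1$. Otherwise $|q|=1$ at some point. By equicontinuity, $\frac12\le|q|\le\frac32$ on a disc of fixed radius. Then $\|q\|$ and $\|e^{-iq}-1\|$ both lie between fixed positive constants. The last claim follows because $\Pi\to1$ uniformly on compact subsets of $L^2(\Omega)$. ∎

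The next lemma allows us to disregard two small discs, in which the random part of the specimen will be placed.

**Lemma 3.6 (Determination by Moments).** Let $m$ belong to a fixed uniformly equicontinuous family of functions on $\mathbb R^2$ with $c\le|m|\le C$. Let $Z$ be a union of at most two discs of radius $\ell$. Then for $v,g\in L^2(\Omega)$,
$$\|v\|\le C\big(\|\Pi g\|+\|Hv\|+\|v-mg\|_{L^2(Z^c)}\big)+\mathcal O(\Lambda^{-\infty})\|g\|.$$

**Proof:** Let $A$ be convolution with a standard nonnegative mollifier of radius $\ell$. By (A1), each translate of the mollifier is within $C_k\ell^{-2}(n\ell)^{-k}$ of a polynomial of degree at most $n$ on $\Omega$. Since $n\ell\ge\Lambda^\eta$, we obtain
$$\|Ag\|\le\|\Pi g\|+\mathcal O(\Lambda^{-\infty})\|g\|.$$
Put $e=\|v-mg\|_{L^2(Z^c)}$ and let $Z'$ be the $\ell$-neighbourhood of $Z$. Outside $Z'$, the operator $A$ only uses values outside $Z$. The oscillation of $m$ on discs of radius $\ell$ is $o(1)$, so
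$$\|Av\|_{L^2(Z'^c)}\le e+C\|Ag\|+o(1)\|g\|_{L^2(Z^c)}\le Ce+C\|Ag\|+o(1)\|v\|.$$
By (3.5), both $\|v-Av\|$ and $\|v\|_{L^2(Z')}$ are at most $C\Lambda\ell\|v\|+2\|Hv\|$. Since $\Lambda\ell=o(1)$, the multiples of $\|v\|$ can be absorbed. ∎

Write $\epsilon(t)=(e^{-it}-1)/t$. This is an entire function without zeros in $|t|\le1$.

**Corollary 3.7.** For $p,p'\in\mathcal K$, $q=p'-p$ and $E=I_f(p')-I_f(p)$, we have $\|q\|\le C(\|\Pi q\|+\|E\|)$.

**Proof:** If $\|\Pi q\|>c_0$, this is trivial. Otherwise $\|q\|_\infty\le1$. Apply Lemma 3.6 with $g=q$, $m=e^{-ip}\epsilon(q)$, $v=mg=e^{-ip'}-e^{-ip}$ and $Z=\emptyset$, and use Lemmas 3.4 and 3.5. ∎

Finally, two point references determine a wave stably.

**Lemma 3.8 (Holography with Two Point References).** Fix $s_0>0$ and let $X_1,X_2\in\Omega$ with $X_2-X_1=(0,s_0)$. For $l=1,2$, let $b_l$ be bounded and supported in $|X-X_l|\le\ell$, with $|\int b_l|\ge\frac12\|b_l\|_1>0$. If $V\in L^2(\Omega)$ and $\|HV\|\le\Lambda\ell\|V\|$, then
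$$\max_{l=1,2}\ \frac{\|\Re(\overline{Db_l}\,DV)\|}{\|b_l\|_1}\ge cf\|V\|.$$

**Proof:** Assume $\|b_l\|_1=1$ and set $\mu_l=\int b_l$. Then
$$|Db_l(X)-\mu_lk_f(X-X_l)|\le Cf\min\{1,\ f\ell(1+|X|)\}.$$
Split $V=SV+HV$ and use (3.6). This shows that $\overline{Db_l}\,DV$ differs in norm by at most $Cf\Lambda\ell\|V\|=o(1)f\|V\|$ from
$$z_l(X)=\overline{\mu_lk_f(X-X_l)}\,DV(X)=|\mu_l|\frac{f^2}{2\pi}e^{i(\xi\cdot X_l+\varphi_l)}\,\hat Y(\xi).$$
Here $\xi=fX$, $Y=e^{if|\cdot|^2/2}V$, and the $\varphi_l$ are real constants.

For $z\in\mathbb C$ and real $t$, we have $|z\sin t|\le|\Re z|+|\Re(e^{it}z)|$. Hence
$$\|\Re z_1\|+\|\Re z_2\|\ge cf\,\|\sin(s_0\xi_y+\varphi_2-\varphi_1)\hat Y\|=\tfrac12cf\,\|(1-\mathcal T)Y\|,$$
where $\mathcal T$ is a unimodular constant times a translation by $2s_0$. For $k=\lceil1/s_0\rceil$, the functions $Y$ and $\mathcal T^kY$ are orthogonal. Thus $\sqrt2\|V\|=\|(1-\mathcal T^k)Y\|\le k\|(1-\mathcal T)Y\|$. ∎

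### 3.4 Wave Packets Visible in a Single View

Identify $\Theta$ with an interval $[\theta_-,\theta_-+|\Theta|]$. For an offset $0\le\tau<|\Theta|/K$, define the views
$$\theta_j=\theta_-+\tau+j|\Theta|/K,\qquad 0\le j<K.$$

Fix $s_0>0$ and two points that differ by $s_0e_y$ and whose $2s_0$-neighbourhoods lie in $U$. In the coordinates $(X,t)$ of the view $\theta_j$, these points are $(X_{j1},t_j)$ and $(X_{j2},t_j)$, with $X_{j2}-X_{j1}=(0,s_0)$. Choose real test functions $\phi\ne0$ on the unit disc and $\psi$ on $(-s_0,s_0)$ with $\int\psi=1$. In the same coordinates, set
$$w_{jl}(X)=\phi\Big(\frac{X-X_{jl}}\ell\Big)\cos\omega x,\qquad G_{jl}=w_{jl}(X)\,\psi(t-t_j).$$
Then $G_{jl}\in C_c^\infty(U)$ and $\mathcal R_{\theta_j}G_{jl}=w_{jl}$. Also $\|w_{jl}\|^2\ge c\ell^2$, because $\omega\ell\to\infty$.

**Lemma 3.9 (Decoupling of the Views).** Let $J$ index a set of views in an interval of length at most $1$. Then $\|\mathcal R_{\theta_i}G_{jl}\|_\infty=\mathcal O(\Lambda^{-\infty})$ for distinct $i,j\in J$, and
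$$\Big\|\sum_{j\in J,\,l}a_{jl}G_{jl}\Big\|_{H^r}\le C\ell\omega^r|a|_2 .$$

**Proof:** In the dual coordinates of the view $\theta_j$, for every $k$,
$$|\hat G_{jl}|\le C_k\ell^2\sum_\pm(1+\lambda_\pm)^{-k},\qquad\lambda_\pm=\ell|\xi_x\mp\omega|+\ell|\xi_y|+|\xi_t|.$$
Let $Q_j=\{\min_\pm\lambda_\pm\le\Lambda^{\eta/2}\}$. The part of $\hat G_{jl}$ outside $Q_j$ contributes $\mathcal O(\Lambda^{-\infty})$ to the $H^r$-norm and to the $L^1$-norm on any plane.

On $Q_j$ we have $|\xi|\le2\omega$ and $|\xi\cdot n_{\theta_j}^\perp|\le\Lambda^{\eta/2}$, whereas
$$|\xi\cdot n_{\theta_i}^\perp|\ge c\omega/K-\Lambda^{\eta/2}\ge c\Lambda^\eta\qquad\text{for }i\ne j.$$
So $Q_j$ misses the Fourier slice $\xi\cdot n_{\theta_i}^\perp=0$, which gives the first claim. The sets $Q_j$ are also pairwise disjoint. Together with $\|G_{jl}\|_{L^2}\le C\ell$, this gives the second. ∎

### 3.5 Stability of Phase Contrast Tomography

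The core of the argument is a statement about finitely many views. A subscript $j$ denotes evaluation at $\theta_j$.

**Theorem 3.10 (Stability from Finitely Many Views).** Let $p=p^0+\mathcal RW$. Let $\mathcal B_{\Lambda,\tau}$ be the event that $p\in\mathcal S(\mathcal K)$ and that some $f\in[1,\Lambda]$ and $p'\in\mathcal S(\mathcal K)$ satisfy
$$\max_j\|I_f(p'_j)-I_f(p_j)\|<\varepsilon\max_j\|p'_j-p_j\|.\tag{3.7}$$
For large $\Lambda$ and every $\tau$, we have $\mathbb P(\mathcal B_{\Lambda,\tau})\le e^{-\Lambda}$.

**Proof:** For fixed $f$ and $p'$, (3.7) is an open condition on $(W,\tau)$, and $p\in\mathcal S(\mathcal K)$ is a closed one. The event is therefore jointly Borel. The same applies to the events in Step 1.

*Step 1: Localization in the angle.* Assume (3.7) and put
$$q=p'-p,\qquad\rho=\max_j\|q_j\|\in(0,C],\qquad T(\theta)=\Pi q_\theta/\rho.$$
By consistency, $T$ is a trigonometric polynomial of degree at most $n$. It takes values in a space of real dimension at most $2(n+1)^2$.

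By (A2), $\sup_\Theta\|T'\|\le\nu\sup_\Theta\|T\|$ with $\nu=Cn^{d-2}$, and likewise for the derivatives of $T$. Since $\|T(\theta_j)\|\le1$ and $\nu/K=o(1)$, it follows that
$$\sup_\Theta\|T^{(k)}\|\le2\nu^k\qquad\text{for all }k\ge0.\tag{3.8}$$

By Corollary 3.7, there is an index $j_0$ with $\|T(\theta_{j_0})\|>c_1$, where $c_1\in(0,1)$ is a constant. We fix $j_0$, add this inequality to the definition of the event, and sum over $j_0$ at the end. Let
$$J=\{j:\ |\theta_j-\theta_{j_0}|\le c_1/(4\nu)\}.$$
Then $|J|\ge cK/\nu\ge cn^2\Lambda^\eta$, and $\|T(\theta_j)\|\ge c_1/2$ for $j\in J$. Put $u_j=e^{-ip'_j}-e^{-ip_j}$ and $V_j=u_j/\rho$. Lemmas 3.4 and 3.5 give
$$c\le\|V_j\|\le C,\qquad\|HV_j\|\le C\varepsilon\qquad(j\in J).\tag{3.9}$$

*Step 2: Independent coefficients.* Let $\sigma=c/(\ell\omega^r)$ with $c$ small. By Lemma 3.9 and (A3), we may assume that
$$W=W'+\sigma\sum_{j\in J,\,l}a_{jl}G_{jl},$$
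where the $a_{jl}$ are independent standard normal variables, independent of $W'$. We condition on $W'$ and write $p^1=p^0+\mathcal RW'$. At the cost of a probability $4Ke^{-\Lambda^2/2}$, we assume that all $|a_{jl}|\le\Lambda$. Note that $\sigma\Lambda=o(1)$.

For $\alpha\in[-\Lambda,\Lambda]^2$, define
$$O_j(\alpha)=\exp\big(-ip^1_j-i\sigma(\alpha_1w_{j1}+\alpha_2w_{j2})\big).$$
Call a triple $(a,f,p')$ a *witness* if it realizes the event of Step 1. For every witness, Lemma 3.9 gives
$$\|e^{-ip_j}-O_j(a_j)\|_\infty\le\varepsilon,\qquad a_j=(a_{j1},a_{j2}),\quad j\in J.\tag{3.10}$$

*Step 3: Classes of witnesses.* Partition the range of $f$ into intervals of length $\varepsilon^2$ and that of $\rho$ into intervals of length $\varepsilon^3$. Partition the ball of radius $2$ in the range of $\Pi$ into at most $(C/\varepsilon)^{2(n+1)^2}$ cells of diameter at most $\varepsilon$.

Group the witnesses according to the cells containing $f$, $\rho$ and the vectors $\nu^{-k}T^{(k)}(\theta_{j_0})$ for $0\le k\le\log(1/\varepsilon)$. This produces at most $\exp(Cn^2\log^2\Lambda)$ classes. By (3.8) and Taylor's formula, two witnesses in the same class, the second marked by a tilde, satisfy
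$$\|\Pi q_j/\rho-\Pi\tilde q_j/\tilde\rho\|\le C\varepsilon\qquad(j\in J).\tag{3.11}$$

*Step 4: The class determines the waves.* Although $a$ and $\tilde a$ may be far apart, we claim that
$$\|V_j-\tilde V_j\|\le C\varepsilon\qquad(j\in J).\tag{3.12}$$
Drop the index $j$ and write $O=e^{-ip}$, $\tilde O=e^{-i\tilde p}$. Let $Z$ consist of the two discs supporting $w_{j1}$ and $w_{j2}$. By (3.10), $|O-\tilde O|\le2\varepsilon$ outside $Z$.

Suppose first that $\rho\ge\varepsilon^2$. Then $|\rho-\tilde\rho|\le\varepsilon\rho$, so $g=q-\tilde q$ satisfies $\|\Pi g\|\le C\varepsilon\rho$ by (3.11). Lemma 3.5 gives $\|g\|_\infty\le1$. Moreover,
$$u-\tilde u=Oe^{-i\tilde q}\epsilon(g)\,g+(O-\tilde O)(e^{-i\tilde q}-1),$$
and the last term has norm at most $C\varepsilon\rho$ outside $Z$. Lemma 3.6 with $m=Oe^{-i\tilde q}\epsilon(g)$, together with (3.9), yields $\|u-\tilde u\|\le C\varepsilon\rho$. This implies (3.12).

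Now let $\rho<\varepsilon^2$, so that $\tilde\rho<2\varepsilon^2$. Then $\|q\|_\infty\le1$ by Lemma 3.5, and hence $|u+iOq|\le C|q|^2\le C|u|^2$. By (3.5) and (3.9),
$$\big\||u|^2\big\|\le\|Su\|_\infty\|u\|+\|u\|_\infty\|Hu\|\le C\Lambda\rho^2+C\varepsilon\rho\le C\varepsilon\rho.$$
Thus $\|V+iOq/\rho\|\le C\varepsilon$, and the same holds for the second witness. Lemma 3.6 with $v=V-\tilde V$, $g=q/\rho-\tilde q/\tilde\rho$ and $m=-iO$ again gives (3.12).

*Step 5: Each class lies in a product set.* Fix one witness of a class, with its $f$, $\rho$ and $V_j$. Define
$$\Psi_j(\alpha)=2\Re\big(\overline{D_fO_j(\alpha)}\,D_fV_j\big)+\rho|D_fV_j|^2.$$
We claim that every witness of this class satisfies
$$\|\Psi_j(\tilde a_j)\|\le Cf\varepsilon\qquad(j\in J).\tag{3.13}$$

By (2.2) and (3.7), the same expression formed with $e^{-i\tilde p_j}$, $\tilde V_j$, $\tilde\rho$ and $\tilde f$ has norm less than $\varepsilon$. Replacing the first three by $O_j(\tilde a_j)$, $V_j$ and $\rho$ costs at most $Cf\varepsilon$, by (2.1), (3.10) and (3.12).

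It remains to replace $\tilde f$ by $f$. The multiplier form of $D$ gives
$$\|(D_{\tilde f}-D_f)V_j\|\le C\Lambda^2\varepsilon^2+2\|HV_j\|\le C\varepsilon.$$
For $h=O_j(\tilde a_j)-1$, the kernel form gives
$$|(D_{\tilde f}-D_f)h(X)|\le Cf\min\{1,\ \varepsilon^2(1+|X|)^2\}.$$
By (3.6) and (3.9), the product of the last function with $D_fV_j$ has norm at most $Cf(\varepsilon^2\Lambda^2+\varepsilon)$. Together with (2.1), these bounds prove (3.13).

Let $\Sigma_j$ be the compact set of all $\alpha\in[-\Lambda,\Lambda]^2$ that obey the bound in (3.13). The coefficient vectors of the whole class lie in $\prod_{j\in J}\Sigma_j$.

*Step 6: Each $\Sigma_j$ has Gaussian measure at most $1/2$.* Suppose not, and let $l\in\{1,2\}$. By Fubini's theorem, some line parallel to the $\alpha_l$-axis meets $\Sigma_j$ in a set of Gaussian measure above $1/2$, and hence of length above $1$. This set contains three points at mutual distances at least $1/2$.

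Let $b_l$ be the second divided difference of $\alpha\mapsto O_j(\alpha)$ at these points. Since $\Psi_j$ depends affinely on $O_j$, we get
$$\|\Re(\overline{D_fb_l}\,D_fV_j)\|\le Cf\varepsilon\qquad(l=1,2).\tag{3.14}$$

On the other hand, $b_l$ is an average over $\alpha$ of
$$\tfrac12\partial_{\alpha_l}^2O_j(\alpha)=-\tfrac12\sigma^2w_{jl}^2\,O_j(\alpha).$$
This is where the nonlinearity enters: $w_{jl}$ oscillates, but $w_{jl}^2$ has a sign. Because $\sigma\Lambda=o(1)$, every $O_j(\alpha)$ is uniformly within $o(1)$ of $e^{-ip_j}$, where $p_j\in\mathcal K$ belongs to the fixed witness. By equicontinuity,
$$b_l=-\tfrac12\sigma^2w_{jl}^2\,e^{-ip_j(X_{jl})}(1+o(1)).$$
Therefore $|\int b_l|\ge\frac12\|b_l\|_1\ge c\sigma^2\ell^2\ge c\omega^{-2r}$. By Lemma 3.8 and (3.9), the left side of (3.14) is at least $cf\omega^{-2r}=cf\varepsilon\Lambda^\eta$ for one value of $l$. This is a contradiction.

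*Step 7: Conclusion.* The pairs $a_j$ are independent, so each product set has probability at most $2^{-|J|}$. Summing over the classes and over $j_0$ gives
$$\mathbb P(\mathcal B_{\Lambda,\tau})\le K\Big(\exp\big(Cn^2\log^2\Lambda-cn^2\Lambda^\eta\big)+4Ke^{-\Lambda^2/2}\Big)\le e^{-\Lambda}.\qquad∎$$

**Proof of Theorem 3.2:** The law of $W$ is tight. After enlarging $\mathcal K$, the event $p\in\mathcal S(\mathcal K)$ therefore has probability arbitrarily close to $1$. It suffices to prove (3.3) almost surely on this event.

By Theorem 3.10 and Markov's inequality, the offsets $\tau$ for which $\mathcal B_{\Lambda,\tau}$ occurs fill half of their range or more with probability at most $2e^{-\Lambda}$. By the Borel–Cantelli lemma, there is almost surely a large integer $\Lambda_1$ such that this happens for no integer $\Lambda\ge\Lambda_1$.

Given $f\ge1$ and $p'\in\mathcal S(\mathcal K)$, let $\Lambda=\max\{\lceil f\rceil,\Lambda_1\}$, $q=p'-p$ and $E=I_f(p')-I_f(p)$. Since $\int\sum_j\|E_j\|^2d\tau=\|E\|_\Theta^2$, there is an offset for which $\mathcal B_{\Lambda,\tau}$ does not occur and $\max_j\|E_j\|\le CK^{1/2}\|E\|_\Theta$. As in (3.8),
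$$\sup_\Theta\|\Pi q_\theta\|\le2\max_j\|q_j\|\le CK^{1/2}\varepsilon^{-1}\|E\|_\Theta\le C\Lambda^\kappa\|E\|_\Theta.$$
Apply Corollary 3.7 for each $\theta$ and integrate. This gives $\|q\|_\Theta\le C\Lambda^\kappa\|E\|_\Theta$, and $\Lambda\le2\Lambda_1f$. ∎

## 4 Reconstruction Method

Convergence of the Newton iterations was left open in [1, §4.2.3]. Estimate (3.3) yields it for the variant in which a constraint replaces the penalty term (compare [14]).

Let $\Theta=\mathbb T$, fix $0<\alpha<1$ and $M>0$, and consider the convex set
$$\mathcal A=\{N'\in L^\infty(B):\ \|\mathcal RN'\|_{C^\alpha(\mathbb T\times\mathbb R^2)}\le M\}.$$
Suppose that the data satisfy $\|I^{\rm err}-F_f(N)\|_{\mathbb T}\le\Delta$ with $\Delta>0$. Given $N_k\in\mathcal A$, choose $N_{k+1}\in\mathcal A$ so as to minimize
$$\|F_f(N_k)+F_f'[N_k](N'-N_k)-I^{\rm err}\|_{\mathbb T}$$
over $N'\in\mathcal A$, up to a tolerance $\Delta$.

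**Theorem 4.1 (Convergence of the Gauss–Newton Method).** Let $N\in\mathcal A$ satisfy (3.3) with constant $L=Cf^\kappa$ against all $N'\in\mathcal A$. Put $\mu=2\alpha/(2\alpha+3)$ and $e_k=\|\mathcal R(N_k-N)\|_{\mathbb T}$. There is $C_1=C_1(\alpha,M)$ with the following property. If $e_0$ and $8L\Delta$ are at most $e_*=(5C_1fL)^{-1/\mu}$, then
$$e_k\le2^{-k}e_0+8L\Delta\qquad\text{for all }k.$$

**Proof:** Differences $q$ of sinograms from $\mathcal A$ obey the interpolation inequality $\|q\|_\infty\le C\|q\|_{\mathbb T}^\mu$. With (2.1), this gives
$$\|(F_f'[N']-F_f'[N''])g\|_{\mathbb T}\le C_1f\,\|\mathcal R(N'-N'')\|_{\mathbb T}^\mu\,\|\mathcal Rg\|_{\mathbb T}$$
for $N',N''\in\mathcal A$. The linearized residual at $N'=N$ is thus at most $\Delta+C_1fe_k^{1+\mu}$. It follows that
$$\|F_f'[N_k](N_{k+1}-N)\|_{\mathbb T}\le3\Delta+2C_1fe_k^{1+\mu}.$$
Apply (3.3) to $N+t(N_{k+1}-N)$ and let $t\to0$. This gives $e_{k+1}\le L\|F_f'[N](N_{k+1}-N)\|_{\mathbb T}$. If $e_k\le e_*$, we conclude that
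$$e_{k+1}\le3L\Delta+\tfrac25e_k+\tfrac15e_{k+1}.$$
Hence $e_{k+1}\le\frac12e_k+4L\Delta\le e_*$, and induction completes the proof. ∎

## 5 Summary and Conclusions

**Result 5.1 (Benefit of the Simultaneous Approach).** For a specimen inside the object domain, phase retrieval of any single view amplifies errors exponentially in the Fresnel number. For almost every such specimen, the simultaneous nonlinear problem amplifies them only polynomially. For Hölder continuous sinograms, a Gauss–Newton method reaches this accuracy from a neighbourhood of inverse polynomial radius.

The exponential barrier of [3] is thus not a property of single-distance tomography as such. Overcoming it requires neither a second distance nor a coupling of $\delta$ and $\beta$. Some genericity is needed, since symmetric and infinitely smooth specimens are exceptions by Theorem 3.1.

The estimates are asymptotic. The constant in (3.3) depends on the texture, and we do not claim that it accounts quantitatively for the gains observed in [1, 5]. The optimal exponent between $r-3$ and $6r+2$, detectors of fixed size and the far-field case remain open.

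## Appendix A: Mathematical Background

**(A1) Jackson's theorem.** Every $\varphi\in C^k([-1,1]^2)$ is uniformly within $C_kn^{-k}\|\varphi\|_{C^k}$ of a polynomial of total degree at most $n$.

**(A2) The inequalities of Bernstein and Videnskii** [15, §5.1]. A real trigonometric polynomial $T$ of degree at most $n$ satisfies $\sup_{\mathbb T}|T'|\le n\sup_{\mathbb T}|T|$. On an arc $\Theta$ it satisfies $\sup_\Theta|T'|\le C_\Theta n^2\sup_\Theta|T|$. Both extend to vector-valued $T$ by applying real linear functionals.

**(A3) Splitting of Gaussian measures.** If $\mathcal G:\mathbb R^m\to\mathcal H$ is linear with norm at most $1$, then $W$ has the law of $W'+\mathcal Ga$, where $a$ is standard normal and independent of $W'$. Indeed, the orthonormal expansion of $W$ [16, §3.5] splits off an independent standard normal vector in the range of $\mathcal G$. This vector has the law of $\mathcal Ga+(1-\mathcal G\mathcal G^*)^{1/2}a'$, where $a'$ is an independent standard normal vector in that range.

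**(A4) Singular functions of the Radon transform** [17, §IV.3]. Let $x=R\cos\varphi$, $|k|\le m$ and $k\equiv m\pmod2$. Then $\sin((m+1)\varphi)e^{ik\theta}$ is the planar Radon transform of a polynomial restricted to the disc of radius $R$.

## Appendix B: Supplementary Proofs

**Proof of Theorem 3.1(c):** Let $O=e^{-i\mathcal RN}$. Each $O_\theta-1$ is bounded in $H^2(\mathbb R^2)$, so $DO$ is bounded uniformly in $f$ and $\theta$. The same is therefore true of the $L^2$-operator norm of $I_f'[\mathcal RN]$.

Fix a real radial test function $\gamma_0\ne0$ supported in $|X|\le\frac14$, and put $Y=D^{-1}(\gamma_0DO)$. Then $Y$ is bounded in $H^s(\mathbb T\times\mathbb R^2)$. Its $L^2$-norm on $|X|\ge\frac38$ is $\mathcal O(f^{-s})$. To see this, split $\gamma_0DO$ by a smooth frequency cutoff supported in $|\xi|\le f/16$. The high part is $\mathcal O(f^{-s})$. For the low part, the kernel decays rapidly on $|X|\ge\frac18$ by non-stationary phase.

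Take $\lambda=f/8$ and $\gamma=2\gamma_0\cos\lambda x$ in (3.1). By (3.2),
$$u=ie^{i\lambda^2/(2f)}\sum_\pm e^{\pm i\lambda x}\,Y(\theta,x\pm\tfrac18,y).$$
Moreover, $\|u\|_{\mathbb T}^2\to2\|\gamma_0O\|_{\mathbb T}^2>0$. Multiply $Y$ by a smooth radial cutoff that equals $1$ on $|X|\le\frac38$ and vanishes for $|X|\ge\frac12$. Call the resulting wave $\tilde u$. Then
$$q=i\tilde u/O=\sum_\pm e^{\pm i\lambda x}A_\pm$$
satisfies $\|q\|_{\mathbb T}\ge c$ and $\|I_f'[\mathcal RN]q\|_{\mathbb T}\le Cf^{-s}$. The amplitudes $A_\pm$ are bounded in $H^s$ and supported in $|x|\le\frac58$, $|y|\le\frac12$. Also $q(\theta+\pi,-x,y)=q(\theta,x,y)$.

It remains to approximate $q$ by a sinogram. Put $x=\frac34\cos\varphi$ and expand
$$q=\sum_{m\ge0,\ k\in\mathbb Z}q_{mk}(y)\sin((m+1)\varphi)\,e^{ik\theta}.$$
By the symmetry, only terms with $k\equiv m\pmod2$ occur. By (A4), those with $|k|\le m$ are sinograms of functions on a cylinder contained in $B$. Each remaining term has $|k|>\lambda/10$ or $m\le\lambda/10$.

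The terms with $|k|>\lambda/10$ have total norm $\mathcal O(\lambda^{-s})$, by the regularity in $\theta$. For $m\le\lambda/10$, the phases $\pm\frac34\lambda\cos\varphi\pm(m+1)\varphi$ have derivatives of modulus at least $\lambda/4$ on the support. Integrating by parts $s$ times gives $\sum_k\|q_{mk}\|_{L^2}^2\le C\lambda^{-2s}$ for each such $m$.

Thus $q$ is within $Cf^{1/2-s}$ of $\mathcal R(L^2(B))$, and by density of $\mathcal R(C_c^\infty(\operatorname{int}B))$. Since $I_f'[\mathcal RN]$ is uniformly bounded, the claim follows. ∎

## Bibliography

[1] S. Maretzke, *Regularized Newton methods for simultaneous Radon inversion and phase retrieval in phase contrast tomography*, Master's thesis, Göttingen, 2015, arXiv:1502.05073.

[2] S. Maretzke, A uniqueness result for propagation-based phase contrast imaging from a single measurement, *Inverse Problems* 31 (2015), 065003.

[3] S. Maretzke, T. Hohage, Stability estimates for linearized near-field phase retrieval in X-ray phase contrast imaging, *SIAM J. Appl. Math.* 77 (2017), 384–408.

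[4] S. Maretzke, Locality estimates for Fresnel-wave-propagation and stability of X-ray phase contrast imaging with finite detectors, arXiv:1805.06185.

[5] A. Ruhlandt, M. Krenkel, M. Bartels, T. Salditt, Three-dimensional phase retrieval in propagation-based phase-contrast imaging, *Phys. Rev. A* 89 (2014), 033847.

[6] A. Ruhlandt, T. Salditt, Three-dimensional propagation in near-field tomographic X-ray phase retrieval, *Acta Cryst. A* 72 (2016), 215–221.

[7] J. Liu, J. Hagemann, M. Burger, Joint near-field holotomography reconstruction with a phase-guided Bregman TV regularization, arXiv:2608.17621.

[8] E. N. Leith, J. Upatnieks, Reconstructed wavefronts and communication theory, *J. Opt. Soc. Am.* 52 (1962), 1123–1130.

[9] B. R. Hunt, T. Sauer, J. A. Yorke, Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces, *Bull. Amer. Math. Soc.* 27 (1992), 217–238.

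[10] D. A. Spielman, S.-H. Teng, Smoothed analysis of algorithms, *J. ACM* 51 (2004), 385–463.

[11] T. Sauer, J. A. Yorke, M. Casdagli, Embedology, *J. Stat. Phys.* 65 (1991), 579–616.

[12] G. S. Alberti, S. Sanna, M. Santacesaria, Inverse problems with a single random experiment, arXiv:2612.13517.

[13] A. K. Louis, Ghosts in tomography: the null space of the Radon transform, *Math. Methods Appl. Sci.* 3 (1981), 1–10.

[14] B. Kaltenbacher, M. L. Previatti de Souza, Convergence and adaptive discretization of the IRGNM Tikhonov and the IRGNM Ivanov method under a tangential cone condition in Banach space, *Numer. Math.* 140 (2018), 449–478.

[15] P. Borwein, T. Erdélyi, *Polynomials and Polynomial Inequalities*, Springer, 1995.

[16] V. I. Bogachev, *Gaussian Measures*, American Mathematical Society, 1998.

[17] F. Natterer, *The Mathematics of Computerized Tomography*, SIAM, 2001.
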